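# THE PRICE OF MISSPECIFICATION IN BOLTZMANN APPROXIMATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper asks how well a density can be approximated from $n$ evaluations of its unnormalized form when no candidate model is assumed correct. We require that, for every target and with probability $1-\beta$, the Kullback–Leibler (KL) error be at most $C$ times that of the best candidate, plus a remainder $\epsilon$. For fixed $C>1$, small $\epsilon$ and $\beta\le\min(1/M,1/16)$, we prove that the worst-case number of evaluations for $M$ candidates has exact order $M(M/\epsilon)^{1/(C-1)}\log(1/\beta)$. The error of order $1/n$ that underlies the cross-entropy information criterion therefore extends to arbitrary finite families and targets if and only if $C\ge2$. For each fixed finite family with finite pairwise KL divergences, a zero remainder is attainable exactly when the pairwise Rényi divergences of order $C/(C-1)$ are finite. Otherwise a smoothed Rényi integral gives the number of evaluations, for small $\epsilon$, up to constants depending on the family and $C$. For Gaussian mixtures with fixed dimension and number of components, bounded means, and covariance eigenvalues in $[1/\kappa,1]$, the critical constant for a remainder of order $1/n$ is $2\kappa/(\kappa+1)$. The lower bounds hold for all adaptive, randomized procedures on atomless spaces.

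## 1. Introduction

This paper studies the limits of model selection when a target density $q^*=r/\rho$ is accessible only through evaluations of the nonnegative function $r$, with $\rho$ unknown. Choe, Chen and Terry (2017) named this the *Boltzmann approximation* (BA) problem. They fit a $d$-parameter model by iterated importance sampling and compare models by a cross-entropy information criterion (CIC). Their analysis assumes that the target belongs to the model, and it gives an expected KL error of $d/(2n)+o(1/n)$.

Typical targets, including the truncated normal density of their numerical example, belong to no candidate model. The natural extension of their guarantee to a candidate family $\mathcal Q$ is an oracle inequality for the output $\hat q$:

$$
\mathbb P\Big\{\mathbb D(q^*\|\hat q)\le C\inf_{q\in\mathcal Q}\mathbb D(q^*\|q)+\epsilon\Big\}\ge1-\beta\quad\text{for every } r, \tag{1.1}
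$$

where $\mathbb D$ is the KL divergence. We ask which pairs $(C,\epsilon)$ are attainable with $n$ evaluations. Three examples, with $\beta\le1/16$ fixed, illustrate the answer.

**Example 1: A missed mode.** Let $q_1$ be uniform on $[0,1]$, and let $q_2$ spread a fraction $\delta$ of that mass over $(1,2]$. Suppose that all evaluations agree with $q_1$. The target may be $q_1$, so the output can afford mass at most $\epsilon$ on $(1,2]$. The target may also have mass $\delta$ on an unvisited interval of length about $1/n$. Then $q_2$ loses about $\delta\log n$ and the output loses about $\delta\log(n\delta/\epsilon)$. This suggests a remainder of order $n^{-(C-1)}$, and we prove that this is the exact worst-case order for any fixed number of candidates.

**Example 2: Two normal densities.** Take two centered normal candidates with variance ratio $\kappa>1$. If $C>\kappa$, finitely many evaluations suffice to select one of them with $\epsilon=0$. If $C\le\kappa$, a rule that usually returns the correct candidate when there is one violates (1.1) for every finite $\epsilon$, whatever its budget.

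**Example 3: Gaussian mixtures.** These are the models to which the CIC was applied. Fix the dimension and the number of components, bound the means, and let the covariance eigenvalues range over $[1/\kappa,1]$. A remainder $O(1/n)$ is attainable if $C>2\kappa/(\kappa+1)$ and unattainable if $C<2\kappa/(\kappa+1)$.

The situation differs when one observes a sample from $q^*$. For $M$ arbitrary candidates, progressive mixtures then attain $C=1$ with remainder $\log M/(n+1)$ in expectation (Yang, 2000; Catoni, 2004). Compton et al. (2026) find the optimal high-probability rate for a correctly specified family with unbounded likelihood ratios. They also note that selecting a single candidate can fail in that setting.

With evaluations in place of samples, sharp results concern other goals. Chatterjee and Diaconis (2018) and Block and Shetty (2026) study the estimation of integrals, at a cost that grows with the divergence between target and proposal. Holzmüller and Bach (2023) assume a smooth target. The closest work in method is active regression (Chen and Price, 2019; Musco et al., 2022), which obtains multiplicative guarantees for an arbitrary response. Its losses are functions of a residual, and it has no unknown normalizing constant. We know of no earlier upper or lower bound on the number of evaluations needed for (1.1).

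Our lower bound uses the classical device of hiding mass where the procedure does not look, with the hidden mass shaped by a Rényi integral. Our upper bound follows Musco et al. (2022) in combining sensitivity sampling (Langberg and Schulman, 2010) with a crude pilot fit and a separate treatment of large residuals. It also uses batch medians (Nemirovsky and Yudin, 1983), truncated weights (Ionides, 2008), and defensive mixtures with control variates (Hesterberg, 1995; Owen and Zhou, 2000). The new step is to charge the truncated part of the cross-entropy to the error of the best candidate. This is done tightly enough that the two bounds meet, and it needs no accurate estimate of $\rho$.

Section 2 fixes notation. Section 3 states the bounds for finite families, Section 4 applies them to Gaussian mixtures, and Section 5 lists what remains open. The appendices contain all proofs.

## 2. Background

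Densities and integrals are taken with respect to a $\sigma$-finite measure $\mu$. The function $r$ is measurable and nonnegative, with $0<\rho=\int r<\infty$. Write

$$
\ell(y,u)=y\log(y/u)-y+u\ \ge\ (\sqrt y-\sqrt u)^2,
$$

so that $\mathbb D(q\|q')=\int\ell(q,q')$. The Hellinger distance $H(q,q')=\|\sqrt q-\sqrt{q'}\|$, where $\|\cdot\|$ is the $L^2(\mu)$ norm, satisfies $H^2\le\mathbb D$, $H\le\sqrt2$ and $\|q-q'\|_1\le2H$.

Given draws $X_1,\dots,X_n$ from a proposal density $\nu$, Choe, Chen and Terry (2017) minimize the approximate cross-entropy

$$
-\frac1n\sum_{i=1}^n\frac{r(X_i)}{\nu(X_i)}\log q(X_i) \tag{2.1}
$$

over a model. The CIC adds the penalty $\hat\rho d/n$ to the minimum, and the fitted density becomes the next proposal.

We allow a much larger class of methods. A *procedure with budget $n$* evaluates $r$ at $n$ points, each chosen measurably from a random seed and the earlier values. It then returns a density $\hat q$, which need not belong to $\mathcal Q$. It is a *selector* if it always returns a candidate. Only evaluations of $r$ are counted.

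Let $n^*(\mathcal Q,C,\epsilon,\beta)$ be the smallest budget for which (1.1) is attainable. Finite families have $M\ge2$ distinct members. Unless stated otherwise, $C>1$ and

$$
a=C-1,\qquad \alpha=\frac C{C-1}=1+\frac1a,\qquad \Delta=\inf_{q\in\mathcal Q}\mathbb D(q^*\|q).
$$

The Rényi divergence of order $\alpha$ between $q$ and $q'$ is $(\alpha-1)^{-1}\log\int q^\alpha q'^{\,1-\alpha}$.

## 3. Oracle Inequalities for the BA Problem

This section gives a lower bound, constructs a selection criterion, and shows that the two match.

### 3.1 A lower bound for all procedures

Let $\mathcal Q=\{q_1,\dots,q_M\}$ and $\bar q=\max_jq_j$. When the evaluations agree with $q_i$, a procedure has mass of order $\epsilon$ to spend on protection against the other candidates. The following quantity measures how exposed it remains.

> **Definition 1 (Smoothed Rényi integral).** For $\epsilon>0$, choose $\lambda>0$ so that $q_{i,\epsilon}=\max(q_i,\lambda\bar q)$ has integral $1+\epsilon$. Define
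> $$N_i(\epsilon)=\int_{\{\bar q>0\}}\bar q^{\,\alpha}\,q_{i,\epsilon}^{1-\alpha},\qquad N(\epsilon)=\max_iN_i(\epsilon).$$

By monotone convergence, $N_i(\epsilon)$ increases to $\int_{\{\bar q>0\}}\bar q^{\,\alpha}q_i^{1-\alpha}$ as $\epsilon\downarrow0$. For every measurable set $E$, Hölder's inequality gives

$$
N_i(\epsilon)\ge\Big(\int_E\bar q\Big)^{\alpha}\Big(\epsilon+\int_Eq_i\Big)^{1-\alpha}. \tag{3.1}
$$

**Theorem 1 (Lower bound).** *Suppose that $\mu$ is atomless and that, for some $i$, $\mathbb D(q_i\|q_j)<\infty$ for all $j$. Let $\epsilon>0$ and $0\le\epsilon'<\infty$. Consider a procedure with budget $n$ such that*

*(a) when $r=q_i$, it has $\mathbb D(q_i\|\hat q)\le\epsilon$ with probability at least $1/2$;*

*(b) it satisfies (1.1) with remainder $\epsilon'$.*

*Put $\Lambda=(100e^{\epsilon'})^{1/a}$. If $N_i(\epsilon)\ge6M\Lambda$, then*

$$
n\ge\frac{N_i(\epsilon)}{24\Lambda}\log\frac1{8\beta}.
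$$

The targets used in the proof can be far from every candidate. The next result shows that the obstruction persists for nearly correct models, and for bounds in expectation.

**Proposition 1 (Nearly correct models).** *Take the candidates of Example 1 with $0<\delta\le1/2$. Let $C\ge1$, $n\ge8$ and $J=\lceil n\log n\rceil$. If a procedure with budget $n$ satisfies $\mathbb E\,\mathbb D(q^*\|\hat q)\le C\Delta+\epsilon$ for all targets with $\Delta\le\delta\log J$, then*

$$
\epsilon\ge\tfrac12e^{-4C-3}\,\delta\,J^{1-C}.
$$

In particular, with $C=1$ and $\delta$ fixed, the remainder does not tend to zero.

### 3.2 A truncated cross-entropy criterion

Mass that has not been seen can harm the selected density, but it also harms the best candidate. The following inequality compares the two effects. Define

$$
\psi(u,v)=(\sqrt u-\sqrt v)^2\Big(\frac{\max(u,v)}{\min(u,v)}\Big)^{\alpha-1},
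$$

with $\psi(0,0)=0$, and $\psi=\infty$ if exactly one argument vanishes.

**Lemma 1.** *There is a constant $K$, depending only on $C$, such that for all $y\ge0$ and $u,v>0$,*

$$
\ell(y,v)-\ell(y,u)\le a\,\ell(y,u)-\frac a2(\sqrt y-\sqrt u)^2+K\psi(u,v).
$$

The last term does not involve the target value $y$, so a proposal can be designed to control it. The negative term will absorb the sampling error.

For distinct densities $g_1,\dots,g_M$, put $f_m=\sqrt{g_m}$ and $H_{ml}=H(g_m,g_l)$, and define

$$
\sigma=\max\Big\{\max_mg_m,\ \max_{m\ne l}\frac{\psi(g_m,g_l)}{H_{ml}^2}\Big\},\qquad T=\int\sigma,\qquad\nu=\frac\sigma T. \tag{3.2}
$$

When $T<\infty$, we use the procedure in Figure 1.

> **Selection by truncated cross-entropy**
>
> Inputs: a batch size $b$ and an odd number $B$. Each step evaluates $r$ on $B$ fresh batches of $b$ independent draws from $\nu$.
>
> 1. *Pilot fit.* Let $\|u\|_{(j)}^2$ be the average of $u^2/\nu$ over batch $j$. Choose an index $o$ and a number $s\ge0$ to minimize $\operatorname{median}_j\|\sqrt r-sf_o\|_{(j)}$. Set $c=s^2$.
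>
> 2. *Truncation.* Define
> $$d_m=r\log(g_o/g_m)+c(g_m-g_o),\qquad Z=\max_m\big\{|d_m|/\nu-cbH_{mo}^2\big\}\ge0.$$
> Let $\tau$ be the median of the $B$ batch maxima of $Z$. Set $\omega=1$ where $Z\le\tau$, and $\omega=\tau/Z$ elsewhere.
>
> 3. *Selection.* Return $g_{\hat m}$, where $\hat m$ minimizes
> $$\frac1{Bb}\sum_{i=1}^{Bb}\frac{\omega(X_i)}{\nu(X_i)}\big\{-r(X_i)\log g_m(X_i)+c\,g_m(X_i)\big\}. \tag{3.3}$$

*Figure 1: The selector. Ties go to the smallest index, and then to the smallest $s$.*

Criterion (3.3) is (2.1) with a control variate and with a truncation factor shared by all candidates. The proposal is never updated.

**Theorem 2 (Selection with no remainder).** *Suppose that $T<\infty$ and $0<\beta\le1/2$. One can choose $b$ and $B$ so that the selector in Figure 1 uses at most $K\,T\log(M/\beta)$ evaluations, with $K$ depending only on $C$, and for every $r$ satisfies*

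$$
\mathbb D(q^*\|g_{\hat m})\le C\min_m\mathbb D(q^*\|g_m)
$$

*with probability at least $1-\beta$.*

### 3.3 Matching bounds

For an arbitrary family, we add a defensive component of mass at most $\epsilon$ to each candidate and then apply Theorem 2.

**Theorem 3 (The worst family of $M$ candidates).** *For every $C>1$ there are constants $K$ and $\epsilon_0>0$ such that, for all $M\ge2$, $0<\epsilon\le\epsilon_0$ and $0<\beta\le1/16$,*

$$
\frac MK\Big(\frac M\epsilon\Big)^{\frac1{C-1}}\log\frac1\beta\ \le\ \sup_{|\mathcal Q|=M}n^*(\mathcal Q,C,\epsilon,\beta)\ \le\ KM\Big(\frac M\epsilon\Big)^{\frac1{C-1}}\log\frac M\beta .
$$

*The upper bound holds on every measure space, and the lower bound holds for a family on the real line. Moreover, $KM(M/\epsilon)^{1/(C-1)}\log(M/\epsilon)$ evaluations suffice to ensure $\mathbb E\,\mathbb D(q^*\|\hat q)\le C\Delta+2\epsilon$ for every target.*

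The two sides agree up to a constant when $\beta\le1/M$. For fixed $M$ and $\beta$, the best remainder has order $n^{-(C-1)}$. It is of order $1/n$ at $C=2$, and of smaller order for every $C>2$.

Individual families can be much easier than the worst one.

**Theorem 4 (Each fixed finite family).** *Suppose that $\mu$ is atomless and that $\mathcal Q$ is a finite family with finite pairwise KL divergences. Let $0<\beta\le1/16$. The constants below depend only on $\mathcal Q$ and $C$.*

*(i) If all pairwise Rényi divergences of order $C/(C-1)$ are finite, a selector attains (1.1) with $\epsilon=0$ and $O(\log(1/\beta))$ evaluations.*

*(ii) Otherwise $N(\epsilon)\to\infty$ as $\epsilon\downarrow0$, and for all sufficiently small $\epsilon>0$,*

$$
n^*(\mathcal Q,C,\epsilon,\beta)\asymp N(\epsilon)\log(1/\beta).
$$

*In this case, consider a procedure with a finite budget that, for each $i$, returns $q_i$ with probability at least $1/2$ when $r=q_i$. It violates (1.1) for every finite remainder.*

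For two centered normal densities with variance ratio $\kappa>1$, the condition in (i) reads $\alpha-(\alpha-1)\kappa>0$, that is, $C>\kappa$. This gives Example 2.

More generally, the attainable constant is the Hölder conjugate of the order of the available moments of the weights $q_j/q_i$ under $q_i$. The regularity conditions of Choe, Chen and Terry (2017) involve fourth moments. Every finite family whose pairwise weights have fourth moments admits $C=4/3$ with no remainder. Normal pairs with $\kappa$ just below $4/3$ show that no smaller constant works for all such families.

## 4. Application to Gaussian Mixture Models

Fix integers $p,k\ge1$ and numbers $R\ge0$ and $\kappa>1$. Let $\mathcal M$ consist of the mixtures of at most $k$ normal densities on $\mathbb R^p$ whose means have norm at most $R$ and whose covariance eigenvalues lie in $[1/\kappa,1]$. Write $\gamma_t(x)=e^{-t|x|^2/2}$.

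Apart from $T$, the budget in Theorem 2 involves only $\log M$. We can therefore apply it to a fine net of $\mathcal M$, provided that $T$ stays under control. Mixture parameters are not identifiable, so we compare the densities directly.

**Lemma 2.** *For every $\eta\in(0,1)$ there is a constant $K=K(p,k,R,\kappa,\eta)$ such that*

$$
|q(x)-q'(x)|\le K\,\|q-q'\|_1\,\gamma_{1-\eta}(x)\qquad\text{for all } q,q'\in\mathcal M,\ x\in\mathbb R^p.
$$

**Theorem 5 (Gaussian mixtures).** *Fix $\mathcal M$, $C$ and $0<\beta\le1/16$, and let $\epsilon\downarrow0$.*

*(i) If $1<C<\kappa$ and $C\le2$, then*

$$
\frac{\log n^*(\mathcal M,C,\epsilon,\beta)}{\log(1/\epsilon)}\longrightarrow\frac{\kappa-C}{\kappa(C-1)} .
$$

*The right-hand side is a lower bound on the lower limit for all $1<C<\kappa$.*

*(ii) If $\kappa<C\le2$, then $n^*(\mathcal M,C,\epsilon,\beta)=O(\log(1/\epsilon))$.*

The output attaining the upper bounds is a member of $\mathcal M$ mixed with a defensive component of mass at most $\epsilon$.

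The exponent in (i) depends on neither $p$ nor $k$. It decreases in $C$ and equals one at $C=2\kappa/(\kappa+1)$, which is smaller than both $2$ and $\kappa$. Since (1.1) weakens as $C$ grows, this proves the claim of Example 3. When $\kappa<2$, part (ii) shows that any constant above $\kappa$ permits an exponentially small remainder.

## 5. Conclusion

Without a correct model, the attainable accuracy in the BA problem is governed by a trade-off between the leading constant and the remainder. A remainder of order $1/n$ costs a factor of $2$ for the worst finite families. The critical factor for the Gaussian mixtures of Section 4 is $2\kappa/(\kappa+1)$. A fixed proposal attains these limits, so updating the proposal cannot improve them.

Our lower bounds concern guarantees that are uniform over targets. The hard targets are discontinuous and depend on the budget, and they do not contradict fixed-target expansions such as the one behind the CIC.

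Three gaps remain: the factor $\log M$ in Theorem 3 when $\beta$ is constant, logarithmic factors in the bounds in expectation, and the upper bound for Gaussian mixtures when $\kappa>2$ and $C>2$. The constants in Theorem 5 are not explicit, and we make no claim of computational efficiency.

## Appendix A: Proofs of the Lower Bounds

### Proof of Theorem 1

Write $g=q_{i,\epsilon}$ and $N=N_i(\epsilon)$. On $\{\bar q>0\}$ define

$$
w=\bar q/g,\qquad \pi=gw^\alpha/N.
$$

Then $\pi$ is a probability density, and $\min(1,1/\lambda)\le w\le1/\lambda$. We write $\pi(E)$ for $\int_E\pi$.

**An accurate output is small on average.** On $\{g>q_i\}$ we have $w=1/\lambda$, and $g$ has mass at least $\epsilon$ there. Hence $N\ge\epsilon\lambda^{-\alpha}$. Suppose that $\mathbb D(q_i\|\hat q)\le\epsilon$. Since $\hat q\le2g+2(\sqrt{\hat q}-\sqrt{q_i})^2$,

$$
\int\pi\,\frac{\hat q}g=\frac1N\int\hat q\,w^\alpha\le2+\frac{2\epsilon\lambda^{-\alpha}}N\le4. \tag{S.1}
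$$

**A random hidden set.** Put $\theta=\Lambda/N$ and $L=n+1$. Partition $\{\bar q>0\}$ into sets $E_1,\dots,E_M$ with $\bar q=q_j$ on $E_j$. As $\mu$ is atomless, $E_j$ contains $L_j=\lfloor L\pi(E_j)/\theta\rfloor$ disjoint cells of $\pi$-mass $\theta/L$.

Retain only the indices with $L_j\ge3L$. At most $3\theta$ of the mass of each $E_j$ lies outside the retained cells, and $3M\theta\le1/2$. The number $S$ of retained cells therefore satisfies $S\theta/L\ge1/2$.

Choose a retained index $j$ with probability $L_j/S$. Let $A$ be the union of $L$ of its cells, chosen uniformly without replacement. Then $\pi(A)=\theta$, and

$$
\pi_A:=\frac{\pi\mathbf 1_A}\theta=\frac{q_j\,w^{1/a}\,\mathbf 1_A}\Lambda \tag{S.2}
$$

is a density.

**The chance of missing it.** Run the procedure on $r=q_i$, with a seed independent of $(j,A)$. Fix a seed for which the event in (a) occurs. Let $n_j$ be the number of cells of $E_j$ that contain an evaluation point. Let $y_j$ be the $\pi$-average of $\hat q/g$ over the union of all the cells of $E_j$. Averaging over $j$ and using (S.1),

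$$
\mathbb E\frac{Ln_j}{L_j}\le\frac{Ln}S\le2\theta n,\qquad\mathbb E\,y_j\le8.
$$

By Markov's inequality, with probability at least $1/2$ both $Ln_j/L_j\le8\theta n$ and $y_j\le32$. Fix such a $j$.

For $0\le t<n_j$ we have $L/(L_j-t)\le3L/(2L_j)\le1/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the set $A$ contains no evaluation point with probability

$$
\prod_{t=0}^{n_j-1}\Big(1-\frac L{L_j-t}\Big)\ge e^{-3Ln_j/L_j}\ge e^{-24\theta n}.
$$

Given this event, the cells of $A$ are chosen uniformly from the unvisited cells, which number at least $2L_j/3$. The conditional mean of $\int\pi_A\hat q/g$ is thus at most $48$. With conditional probability at least $1/2$, this integral is at most $96$.

Now average over the seed. It follows that for some *fixed* pair $(j,A)$, with probability at least $e^{-24\theta n}/8$, the run on $r=q_i$

$$
\text{avoids } A,\qquad\text{has }\mathbb D(q_i\|\hat q)\le\epsilon,\qquad\text{and has }\int\pi_A\,\hat q/g\le96. \tag{S.3}
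$$

**The loss when it is missed.** For $t\in(0,1)$, take $r=q_i+t^{-1}(1-t)\pi_A$, so that $q^*=tq_i+(1-t)\pi_A$. This $r$ equals $q_i$ outside $A$. On the event (S.3), the procedure therefore returns the same $\hat q$.

Let $D_A=\mathbb D(\pi_A\|q_j)$ and $D_{ij}=\mathbb D(q_i\|q_j)$, both of which are finite. By (S.2), $\int\pi_A\log w=a(D_A+\log\Lambda)$. Jensen's inequality and (S.3) give

$$
\int\pi_A\log\frac{q_j}{\hat q}=\int\pi_A\log w-\int\pi_A\log\frac{\hat q}g\ge aD_A+a\log\Lambda-\log96 .
$$

Also $\int q_i\log(q_j/\hat q)\ge-D_{ij}$, and convexity gives $\mathbb D(q^*\|q_j)\le tD_{ij}+(1-t)D_A$. Consequently,

$$
\begin{aligned}
\mathbb D(q^*\|\hat q)-C\,\mathbb D(q^*\|q_j)&=\int q^*\log\frac{q_j}{\hat q}-a\,\mathbb D(q^*\|q_j)\\
&\ge(1-t)\Big(\epsilon'+\log\frac{100}{96}\Big)-CtD_{ij}.
\end{aligned}
$$

This exceeds $\epsilon'$ when $t$ is small. Condition (b) then forces $\beta\ge e^{-24\theta n}/8$, which is the claimed bound. ∎

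### Proof of Proposition 1

We may assume $\epsilon\le\delta$. Split $(1,2]$ into equal intervals $I_1,\dots,I_J$, and let

$$
r_l=q_1+\frac{\delta J}{1-\delta}\mathbf 1_{I_l}.
$$

The corresponding target $q_l^*$ has $\Delta=\delta\log J$.

Let $\hat q$ be the output for $r=q_1$, and let $\hat Q$ be its distribution. Then

$$
\mathbb E\,\hat Q((1,2])\le\mathbb E\{-\log\hat Q([0,1])\}\le\mathbb E\,\mathbb D(q_1\|\hat q)\le\epsilon .
$$

Choose $l$ uniformly and independently, and let $G$ be the event that this run avoids $I_l$. We have $\mathbb P(G)\ge1-1/\log n\ge1/2$, and hence $\mathbb E\{\hat Q(I_l)\mid G\}\le2\epsilon/J$.

On $G$, the run on $r_l$ returns the same output. By the log-sum inequality,

$$
\mathbb D(q_l^*\|\hat q)\ge\ell\big(\delta,\hat Q(I_l)\big)\ge\delta\log\frac\delta{e\,\hat Q(I_l)} .
$$

The loss is nonnegative off $G$, so Jensen's inequality gives

$$
C\delta\log J+\epsilon\ge\mathbb P(G)\,\delta\log\frac{\delta J}{2e\epsilon}.
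$$

Since $1/\mathbb P(G)\le1+2/\log n$ and $\log J\le2\log n$, we obtain $\log\{\delta J/(2e\epsilon)\}\le C\log J+4C+2$. Rearranging completes the proof. ∎

## Appendix B: Proofs for the Selector and the Matching Bounds

### Proof of Lemma 1

By homogeneity, take $u=1$ and $v=e^{-L}$. The left-hand side equals $(y-1)L+e^{-L}-1+L$.

For real $t$, the inequality $\ell(y+1,2e^t)\ge0$ rearranges to

$$
(y-1)t\le\ell(y+1,2)+2(e^t-1-t).
$$

With $z=(y+1)/2$, we also have

$$
\ell(y,1)-\ell(y+1,2)=\ell(y,z)+\ell(1,z)\ge(\sqrt y-\sqrt z)^2+(1-\sqrt z)^2\ge\tfrac12(\sqrt y-1)^2 .
$$

Taking $t=L/a$ proves the lemma with $K\psi(1,v)$ replaced by

$$
2a(e^{L/a}-1-L/a)+e^{-L}-1+L.
$$

The ratio of this expression to $\psi(1,v)=(1-e^{-L/2})^2e^{|L|/a}$ is continuous for $L\ne0$. It has finite limits as $L\to0$ and as $L\to\pm\infty$, so it is bounded. ∎

### Proof of Theorem 2

Throughout, $K$ denotes a constant that may change from line to line and depends only on $C$. In particular, it does not depend on $b$ or $B$. Put $\eta=\min(1/4,a/24)$. We take $b=\lceil K_1T\rceil$ and let $B$ be the smallest odd integer exceeding $K_2\log(M/\beta)$. The constants $K_1\ge240$ and $K_2$ will be large enough in terms of $C$. As $T\ge1$, the budget $3Bb$ has the stated order. We write $\nu(E)$ for $\int_E\nu$.

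Relabel the candidates so that $g_1$ is a best one. We may assume $D_1:=\mathbb D(q^*\|g_1)<\infty$. Since $T<\infty$, at almost every point the $g_m$ are either all positive or all zero. Almost everywhere on the second set $r=0$, so we discard that set.

Multiplying $r$ by a positive constant multiplies $c$, $d_m$, $Z$ and $\tau$ by that constant and leaves $\hat m$ unchanged. We therefore assume $\rho=1$. Write

$$
\ell_m=\ell(r,g_m),\qquad h=\|\sqrt r-f_1\|,\qquad h_m=H_{m1}.
$$

By (3.2),

$$
g_m\le T\nu,\qquad(f_m-f_1)^2\le\psi(g_1,g_m)\le T\nu h_m^2,\qquad|g_m-g_1|\le2T\nu h_m. \tag{S.4}
$$

**The pilot fit.** The minimum in Step 1 exists, because the objective is continuous in $s$ and tends to infinity with $s$.

Fix $m$. Normalizing $f_m+f_1$ and, if $m\ne1$, $f_m-f_1$ gives an orthonormal basis of $W_m=\operatorname{span}(f_m,f_1)$. Since $\|f_m+f_1\|^2\ge2$, (S.4) shows that the square of each basis function is at most $2T\nu$. The Gram matrix $G$ of this basis in one batch therefore satisfies $\mathbb E\|G-I\|_F^2\le8T/b$. Hence $\|G-I\|_F\le3/4$ with probability at least $15/16$.

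Call batch $j$ *$m$-good* if

$$
\|u\|\le2\|u\|_{(j)}\ \text{ for all } u\in W_m,\qquad\text{and}\qquad\|\sqrt r-f_1\|_{(j)}\le4h .
$$

By the Gram bound and Markov's inequality, this has probability at least $7/8$. By Hoeffding's inequality, with probability at least $1-Me^{-B/8}$, a majority of the batches are $m$-good for every $m$.

On this event, index $1$ with $s=1$ has median at most $4h$. The minimizer thus has $\|\sqrt r-sf_o\|_{(j)}\le4h$ in a majority of batches, and one of these is $o$-good. It follows that $\|sf_o-f_1\|\le16h$. Using $h\le\sqrt2$, we obtain

$$
|s-1|\le16h,\qquad h_o\le32h,\qquad|c-1|\le Kh,\qquad c\le K. \tag{S.5}
$$

**Bounding $Z$.** Define

$$
e_m=d_m-d_1=\ell_m-\ell_1+(c-1)(g_m-g_1).
$$

Lemma 1 and (S.4) give $-\ell_1\le\ell_m-\ell_1\le a\ell_1+KT\nu h_m^2$. In particular, every $\ell_m$ is integrable. Together with (S.4) and (S.5), this yields

$$
|e_m|\le C\ell_1+KT\nu(h^2+h_m^2).
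$$

Now $d_m=e_m-e_o$, and

$$
h_m\le H_{mo}+h_o\le sH_{mo}+\sqrt2\,|1-s|+h_o\le sH_{mo}+55h .
$$

Therefore $|d_m|/\nu\le2C\ell_1/\nu+KTh^2+KTcH_{mo}^2$. For large $K_1$, the last term is at most $cbH_{mo}^2$, and so

$$
Z\le2C\ell_1/\nu+KTh^2. \tag{S.6}
$$

**The truncation level.** Condition on Step 1. A single draw $z$ from the law of $Z$ under $\nu$ satisfies $\nu(Z>z)\le2/b$ with probability at least $2/b$. It satisfies $\nu(Z\ge z)<1/(4b)$ with probability at most $1/(4b)$. Both statements allow the law of $Z$ to have atoms.

A batch maximum $z$ thus satisfies each of $\nu(Z>z)\le2/b$ and $\nu(Z\ge z)\ge1/(4b)$ with probability at least $3/4$. Each condition is monotone in $z$, so it holds for the median if it holds for a majority. Put $A=\{Z>\tau\}$. With probability at least $1-2e^{-B/8}$,

$$
\nu(A)\le2/b,\qquad\nu(Z\ge\tau)\ge1/(4b). \tag{S.7}
$$

Assume (S.7), and define

$$
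V_m=\int\omega\ell_m,\qquad U_m=V_m+V_1+h^2 .
$$

On $\{Z\ge\tau\}$ we have $\omega Z=\tau$. Multiplying (S.6) by $\omega\nu$ and integrating over this set gives

$$
\tau\le\frac{2CV_1}{\nu(Z\ge\tau)}+KTh^2\le Kb(V_1+h^2). \tag{S.8}
$$

Outside $A$ we have $\omega=1$ and $(f_m-f_1)^2\le2\ell_m+2\ell_1$. Using (S.4) on $A$, we find $h_m^2\le2(V_m+V_1)+(2T/b)h_m^2$. Hence

$$
h_m^2\le4U_m. \tag{S.9}
$$

**The retained part of the loss.** The value of (3.3) at $m$ minus its value at $1$ is the sample mean $\bar Y_m$ of $Y_m=\omega e_m/\nu$. The definitions of $Z$ and $\omega$ give $\omega|d_m|/\nu\le\tau+cbH_{mo}^2$. By (S.5), (S.8) and (S.9),

$$
|Y_m|\le KbU_m,\qquad\mathbb E_\nu|Y_m|\le V_m+V_1+2|c-1|h_m\le KU_m .
$$

Thus $\mathbb E_\nu Y_m^2\le KbU_m^2$. Apply Bernstein's inequality to the $Bb$ draws of Step 3, conditionally on the first two steps. With probability at least $1-2Me^{-B\eta^2/K}$,

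$$
|\bar Y_m-\mathbb E_\nu Y_m|\le\eta U_m\quad\text{for all } m.
$$

(If $U_m=0$, then $Y_m=0$ almost surely.)

Since $\int(g_m-g_1)=0$ and $1-\omega$ vanishes outside $A$,

$$
|\mathbb E_\nu Y_m-(V_m-V_1)|=|c-1|\,\Big|\int(1-\omega)(g_m-g_1)\Big|\le K\frac Tb\,hh_m\le\eta U_m
$$

for large $K_1$. The selected index has $\bar Y_{\hat m}\le0$, so

$$
V_{\hat m}-V_1\le2\eta U_{\hat m}. \tag{S.10}
$$

Substituting this into $U_{\hat m}=(V_{\hat m}-V_1)+2V_1+h^2$ and using $\eta\le1/4$ gives

$$
U_{\hat m}\le4(V_1+h^2). \tag{S.11}
$$

**The truncated part of the loss.** We have $\int(1-\omega)(\sqrt r-f_1)^2\ge h^2-V_1$. Integrate Lemma 1 against $1-\omega$, and use (S.4), (S.7) and (S.9). For large $K_1$,

$$
\begin{aligned}
\int(1-\omega)(\ell_{\hat m}-\ell_1)&\le a(D_1-V_1)-\frac a2(h^2-V_1)+K\frac Tb\,h_{\hat m}^2\\
&\le aD_1-\frac a2(V_1+h^2)+\eta U_{\hat m}.
\end{aligned}
$$

Adding (S.10) and applying (S.11), we conclude that

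$$
\mathbb D(q^*\|g_{\hat m})-D_1\le aD_1-\Big(\frac a2-12\eta\Big)(V_1+h^2)\le aD_1 .
$$

The total failure probability is at most $(M+2)e^{-B/8}+2Me^{-B\eta^2/K}$, which is at most $\beta$ for large $K_2$. ∎

### Proof of Theorem 3

**Lower bound.** Take $q_1=\mathbf 1_{[0,1)}$ and $q_j=\frac12(\mathbf 1_{[0,1)}+\mathbf 1_{[j-1,j)})$ for $2\le j\le M$. Then $\mathbb D(q_1\|q_j)\le\log2$. With $E=[1,M)$, inequality (3.1) gives

$$
N_1(\epsilon)\ge(M/4)^\alpha\epsilon^{1-\alpha}=4^{-\alpha}M(M/\epsilon)^{1/a}.
$$

A procedure satisfying (1.1) with $\epsilon\le1$ meets both conditions of Theorem 1 with $\epsilon'=1$. The requirement $N_1(\epsilon)\ge6M\Lambda$ holds once $\epsilon$ is small in terms of $C$. Finally, $\log\{1/(8\beta)\}\ge\frac14\log(1/\beta)$ for $\beta\le1/16$.

**Upper bound.** Let $\epsilon\le1/2$ and $\Gamma=2CM/\epsilon$, and set

$$
g_m=\frac{q_m+\frac\epsilon{CM}\sum_lq_l}{1+\epsilon/C}.
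$$

These densities are distinct. They satisfy $g_l\le\Gamma g_m$ and $q_l\le\Gamma g_m$ for all $l$ and $m$, and

$$
\min_m\mathbb D(q^*\|g_m)\le\Delta+\epsilon/C.
$$

Let $u_1,u_2,\dots$ be an orthonormal basis of the span of the $\sqrt{g_m}$. By the Cauchy–Schwarz inequality, $(\sqrt{g_m}-\sqrt{g_l})^2/H_{ml}^2\le\sum_tu_t^2$, and this sum has integral at most $M$. Hence $T\le M+M\Gamma^{1/a}$, and Theorem 2 gives the upper bound.

For the bound in expectation, note that the loss never exceeds $\Delta+\log\Gamma$. With $\beta=\epsilon/\Gamma$, the expected loss is at most $C\Delta+\epsilon+\beta\log\Gamma\le C\Delta+2\epsilon$. ∎

### Proof of Theorem 4

We use the inequality

$$
\psi(u,v)\le u^\alpha v^{1-\alpha}+v^\alpha u^{1-\alpha}. \tag{S.12}
$$

In case (i), it shows that $T<\infty$ for $g_m=q_m$, so Theorem 2 applies.

In case (ii), some $N_i(\epsilon)$ tends to infinity by monotone convergence. The lower bound on $n^*$ follows from Theorem 1 with $\epsilon'=1$ and with $i$ attaining the maximum in $N(\epsilon)$.

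A procedure that returns $q_i$ with probability at least $1/2$ when $r=q_i$ satisfies condition (a) for every $\epsilon>0$. If it also satisfied (1.1) with a finite remainder $\epsilon'$, letting $\epsilon\downarrow0$ in Theorem 1 would force an infinite budget.

For the upper bound, let $\epsilon\le1$ and

$$
g_i=\frac{q_i+(q_{i,\epsilon}-q_i)/C}{1+\epsilon/C}.
$$

Then $\mathbb D(q^*\|g_i)\le\mathbb D(q^*\|q_i)+\epsilon/C$. The number $\lambda$ in Definition 1 is at most $1+\epsilon$, so

$$
q_{i,\epsilon}/(C+1)\le g_i\le2\bar q.
$$

By (S.12), $\int\psi(g_i,g_j)\le KN(\epsilon)$. Also $\|g_i-q_i\|_1\le2\epsilon$, so for $i\ne j$ the distances $H(g_i,g_j)$ are bounded away from zero when $\epsilon$ is small. Thus $T\le K'N(\epsilon)$ with $K'$ depending on $\mathcal Q$ and $C$, and Theorem 2 completes the proof. ∎

## Appendix C: Proofs for Gaussian Mixtures

We use two classical facts about holomorphic functions of several variables (Cartan, 1944; Gunning and Rossi, 1965, Chapter II).

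* **(F1)** The ring of germs of holomorphic functions at a point $z_0$ is Noetherian.
* **(F2)** Let $\Phi_1,\dots,\Phi_L$ be holomorphic on an open neighborhood $U$ of $z_0$. There are a neighborhood $U'\subset U$ of $z_0$ and a constant $K$ with the following property. If $\Phi$ is bounded and holomorphic on $U$, and its germ at $z_0$ lies in the ideal generated by the $\Phi_l$, then $\Phi=\sum_lu_l\Phi_l$ on $U'$, with $\sup_{U'}|u_l|\le K\sup_U|\Phi|$.

Deriving uniform inequalities for an analytic family from a finitely generated ideal is the Bautin ideal method; see Françoise and Yomdin (1997).

### Proof of Lemma 2

Every difference $q-q'$ has the form

$$
F_z(x)=\sum_{j=1}^{2k}c_j\exp\big(v_j^Tx-x^TP_jx/2\big),
$$

where $z=(c_j,v_j,P_j)_j$ lies in a compact real set $\mathcal Z$ on which each $P_j$ is symmetric with $P_j\succeq I$.

Fix $z_0\in\mathcal Z$. Choose a bounded complex neighborhood $U$ of $z_0$ on which $\operatorname{Re}P_j\succeq(1-\eta/2)I$. Then $|F_z|\le K\gamma_{1-\eta}$ for all $z\in U$.

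For a ball $E\subset\mathbb R^p$, the function $\Phi_E(z)=\int_EF_z(x)\,dx$ is entire. By (F1), the ideal generated by all their germs at $z_0$ is generated by finitely many of them, say $\Phi_{E_1},\dots,\Phi_{E_L}$. By (F2), for every ball $E$ and every $z\in U'\cap\mathcal Z$,

$$
\Big|\int_EF_z\Big|\le K\sup_U|\Phi_E|\sum_{l=1}^L|\Phi_{E_l}(z)|\le K'\,\|F_z\|_1\int_E\gamma_{1-\eta}.
$$

Neither $U'$ nor $K'$ depends on $E$. Dividing by the volume of $E$ and shrinking $E$ to a point proves the inequality for $z\in U'\cap\mathcal Z$. Finitely many such neighborhoods cover $\mathcal Z$. ∎

### Proof of Theorem 5

Put

$$
\xi=(\alpha-1)\kappa-\alpha=\frac{\kappa-C}{C-1},
$$

so that the claimed exponent is $\xi/\kappa$.

**Lower bound.** Let $1<C<\kappa$. A procedure satisfying (1.1) for $\mathcal M$ also satisfies it for the subfamily consisting of the normal densities $q_1$ and $q_2$ with mean zero and covariances $I/\kappa$ and $I$.

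Let $E$ be the complement of a centered ball, chosen so that $\int_Eq_1=\epsilon$. The chi-squared tail asymptotics give $\int_Eq_2=\epsilon^{1/\kappa+o(1)}$. By (3.1),

$$
N_1(\epsilon)\ge\epsilon^{\alpha/\kappa+1-\alpha+o(1)}=\epsilon^{-\xi/\kappa+o(1)}.
$$

This tends to infinity, so Theorem 1 applies with $\epsilon'=1$.

**A defensive net.** Now let $C\le2$, so that $\alpha\ge2$. Fix $\eta\in(0,1/4)$. Constants below may depend on $\mathcal M$, $C$ and $\eta$, but not on $\epsilon<1$. Every $q\in\mathcal M$ satisfies

$$
K^{-1}\gamma_{\kappa+\eta}\le q\le K\gamma_{1-\eta}.
$$

Let $\Omega=\{x:\gamma_1(x)<\epsilon^{1/\kappa}\}$. Since $\gamma_{1-\eta}=\gamma_1^{1-2\eta}\gamma_\eta$,

$$
\int_\Omega\gamma_{1-\eta}\le K\epsilon^{(1-2\eta)/\kappa}. \tag{S.13}
$$

Define

$$
v=c_0\,\epsilon\,\gamma_{1-\eta}\big(1+\epsilon^{-(1-2\eta)/\kappa}\mathbf 1_\Omega\big).
$$

By (S.13), a small constant $c_0$ ensures $\int v\le\epsilon/C$. Also $v\le2c_0\gamma_{1-\eta}$.

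The family $\mathcal M$ is the image of a bounded finite-dimensional parameter set under a Lipschitz map into $L^1$. For any constant $c_1>0$ and small $\epsilon$, it therefore has an $L^1$ net $q_1,\dots,q_M$ of radius $c_1\epsilon$, with distinct members and $\log M=O(\log(1/\epsilon))$. If $c_1$ is small, Lemma 2 shows that each $q\in\mathcal M$ satisfies $q\le q_m+v$ for some $m$. Hence the densities

$$
g_m=\frac{q_m+v}{1+\int v}
$$

satisfy $\min_m\mathbb D(q^*\|g_m)\le\Delta+\epsilon/C$ for every target. By Theorem 2, $n^*=O(T\log(1/\epsilon))$, with $T$ computed for these $g_m$.

**Bounding $T$.** The difference $g_m-g_l$ is a constant multiple of $q_m-q_l$. Lemma 2 and $\|g_m-g_l\|_1\le2H_{ml}$ therefore give

$$
|g_m-g_l|\le KH_{ml}\,\gamma_{1-\eta}.
$$

For positive numbers $y$ and $y'$,

$$
\psi(y,y')\le(y-y')^2\max(y,y')^{\alpha-2}\min(y,y')^{1-\alpha}.
$$

Since $\alpha\ge2$ and $g_m\le K\gamma_{1-\eta}$, it follows that

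$$
\frac{\psi(g_m,g_l)}{H_{ml}^2}\le K\gamma_{1-\eta}^{\,\alpha}\,\max(\gamma_{\kappa+\eta},v)^{1-\alpha}. \tag{S.14}
$$

Outside $\Omega$, bound the maximum from below by $\gamma_{\kappa+\eta}$. The right-hand side of (S.14) is then at most $K\gamma_1^{-(\xi+2\alpha\eta)}\gamma_\eta$. Its integral over the complement of $\Omega$ is at most $K\max\{1,\epsilon^{-(\xi+2\alpha\eta)/\kappa}\}$.

On $\Omega$, bound the maximum from below by $v$. By (S.13), the integral over $\Omega$ is at most

$$
K\epsilon^{(1-\alpha)\{1-(1-2\eta)/\kappa\}}\,\epsilon^{(1-2\eta)/\kappa}=K\epsilon^{-(\xi+2\alpha\eta)/\kappa}.
$$

As $\int\max_mg_m\le K$, we conclude that

$$
T\le K\max\big\{1,\ \epsilon^{-(\xi+2\alpha\eta)/\kappa}\big\}.
$$

If $C<\kappa$, the upper limit in (i) is at most $(\xi+2\alpha\eta)/\kappa$ for every small $\eta>0$, which proves (i). If $C>\kappa$, then $\xi<0$, and $T$ is bounded for a sufficiently small $\eta$. This proves (ii). ∎
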